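# Learned Scattering Networks Lose Energy at the Exact Dimension-Free Rate $2/\log L$

Claude

*Autonomous unpublished manuscript*

## Abstract

A scattering network alternates norm-preserving linear maps with a modulus and emits an average at every layer. The energy that has not yet been emitted measures what is lost by truncating the network. Mallat and Waldspurger (2013) proved that this energy tends to zero for any weights, and proposed to learn the weights by making the decay slow. Their proof depends exponentially on the input dimension, and leaves open how slow the decay can be. We settle this question for high-dimensional Gaussian data. In every dimension and for all widths and weights, the fraction of energy that reaches layer $L$ is at most $2/\log L$. Conversely, some network keeps a fraction $(2-o(1))/\log L$ whenever the effective dimension is much larger than $\log L$. The lower bound needs only that samples have nearly equal lengths and are nearly orthogonal. As applications, we bound the energy decay of graph scattering transforms of stationary Gaussian signals independently of the number of nodes. We also show that estimating all scattering coefficients from $n$ samples by empirical averages has worst-case relative squared error $(4+o(1))/\log n$.

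## 1 Introduction

Scattering networks (Mallat, 2012) are a standard mathematical model of deep feature extractors. They were first built from wavelets, and were later extended to learned weights (Mallat & Waldspurger, 2013) and to graphs (Zou & Lerman, 2020). They have infinitely many layers, so a basic question is how much of the input energy travels beyond a given depth.

The learned model is called *expected scattering*. It maps a random vector $X=X^{(0)}$ to the means of
$$X^{(l)}=\big|W_l\big(X^{(l-1)}-\mathbb EX^{(l-1)}\big)\big|,$$
where the $W_l$ are isometries of arbitrary width. Mallat & Waldspurger (2013) showed that $R_L=\mathbb E\|X^{(L)}\|^2$ tends to zero. They formulated unsupervised learning as the choice of weights that keep this quantity large, so that different inputs stay apart. Their convergence proof covers the input space by small cells, exponentially many in the dimension. It therefore does not exclude that a learned network keeps most of the energy of high-dimensional noise for exponentially many layers. The known rates on general graphs have a similar gap: on $N$ nodes they guarantee nothing substantial before depth of order $N$.

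In this paper, we determine the optimal value of $R_L$ asymptotically. For Gaussian data with covariance $\Sigma$,
$$\sup_{W_1,\dots,W_L}R_L=(2+o(1))\,\frac{\operatorname{tr}\Sigma}{\log L},$$
provided that $L\to\infty$ and $\operatorname{tr}\Sigma/\|\Sigma\|_{\rm op}\gg\log L$.

The upper bound comes from a conflict between sparsity and smoothness. A non-negative feature emits little energy only if it is concentrated on a rare event. The log-Sobolev inequality forces such a feature to have large Dirichlet energy, which no layer can create.

The main difficulty is the lower bound. The network has no free biases and cannot in general copy its input, because every neuron is folded at its mean. To attain the constant $2$, it must still transfer almost all of the Dirichlet energy to features of exactly the right sparsity. We do this by following the Gram kernel of the features and changing its factorization from layer to layer.

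We make the following contributions.

- We prove $R_L\le 2\mathcal E(X)/\log L$ for a general class of dynamics, where $\mathcal E$ is a Dirichlet energy (Theorem 1).
- We construct networks that keep a fraction $(2-o(1))/\log L$ for a broad class of high-dimensional data (Theorem 2). This gives the exact rate for Gaussian and Boolean data (Corollary 1).
- We derive decay rates for graph scattering that hold for every Parseval bank of spectral filters (Theorem 3).
- We find the exact asymptotic worst-case error of the empirical estimator of expected scattering (Theorem 4).

## 2 Related Work

**Energy Decay on Euclidean Space.** Mallat (2012) proved energy conservation for admissible wavelets. Waldspurger (2016) and Wiatowski et al. (2018) obtained rates under conditions on the filters and the signal, and Führ & Getter (2024) showed that the decay can be arbitrarily slow for rough signals. Getter (2026) recently removed the admissibility condition and proved polynomial decay for Sobolev signals. These results concern convolutional filters on $\mathbb R^d$ for fixed $d$. The closest work to ours is Mallat & Waldspurger (2013), whose model and estimator we study. To our knowledge, neither a dimension-free rate nor a matching lower bound has been published for that model.

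**Energy Decay on Graphs.** Zou & Lerman (2020) proved decay by a factor $1-2/N$ per layer on $N$ nodes. Perlmutter et al. (2023) and Getter (2025) treated more general transforms. On general finite domains their rates also deteriorate with the size of the domain.

**Monotone Quantities in Deep Networks.** Oono & Suzuki (2020) showed that a quadratic seminorm of the features of a graph network is increased neither by non-expansive weights nor by ReLU. Cai & Wang (2020) gave the version for Dirichlet energy. Our Lemma 1 is the same argument for the modulus, and we combine it with the log-Sobolev inequality of Gross (1975). With free biases, networks with non-expansive weights can approximate every 1-Lipschitz map (Goujon, 2026; Murari et al., 2026). Those results do not apply here, since our biases are dictated by the data.

**Kernels and Random Features.** Our construction uses the arc-cosine kernel (Cho & Saul, 2009), composition of kernels across layers (Daniely et al., 2016), and its description by a branching process (Liang & Tran-Bach, 2022). It also uses two factorizations of the Gaussian kernel: random Fourier features (Rahimi & Recht, 2007), with general periodic waveforms (Boufounos et al., 2017), and positive random features (Choromanski et al., 2021).

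## 3 Problem Setting and Main Result

### 3.1 Notation

We write $|x|$ for the entry-wise modulus and $\|x\|$ for the Euclidean or Hilbert norm. For a random vector, $\|X\|_2:=(\mathbb E\|X\|^2)^{1/2}$. Logarithms are natural, and $\operatorname{Ent}(f^2):=\mathbb E[f^2\log(f^2/\mathbb Ef^2)]$. A complex matrix $W$ is *non-expansive* if $\|Wx\|\le\|x\|$ for all real $x$, and *isometric* if equality always holds.

### 3.2 Dynamical System

Fix a probability space and a linear space $\mathcal F$ of real square-integrable functions on it that contains the constants. Let $\mathcal E$ be a positive semi-definite quadratic form on $\mathcal F$ that vanishes on constants. We extend $\mathcal E$ to complex vectors by summing over the real and imaginary parts of all coordinates.

**Assumption 1.** If $f,g\in\mathcal F$, then $|f+ig|\in\mathcal F$ and $\mathcal E(|f+ig|)\le\mathcal E(f)+\mathcal E(g)$.

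**Assumption 2.** $\operatorname{Ent}(f^2)\le2\mathcal E(f)$ for all $f\in\mathcal F$.

We use two examples. In both, Assumption 1 holds because the modulus is 1-Lipschitz, and Assumption 2 is due to Gross (1975).

- The standard Gaussian measure on $\mathbb R^N$, with $\mathcal F$ the Lipschitz functions and $\mathcal E(f)=\mathbb E\|\nabla f\|^2$.
- The uniform measure on $\{\pm1\}^N$, with $\mathcal E(f)=\frac14\sum_i\mathbb E(f(x)-f(x^{i}))^2$, where $x^i$ is $x$ with coordinate $i$ flipped.

Let $A_l:\mathcal F^{C_{l-1}}\to(\mathcal F+i\mathcal F)^{C_l}$ be maps that satisfy
$$\|A_lX\|_2\le\|X-\mathbb EX\|_2,\qquad \mathcal E(A_lX)\le\mathcal E(X).\tag{1}$$
We study the dynamics $X^{(l)}:=|A_lX^{(l-1)}|$. Its outputs are $m_l:=\mathbb EX^{(l)}$ and its residual energies are $R_l:=\|X^{(l)}\|_2^2$.

Expected scattering is the case $A_lX=W_l(X-\mathbb EX)$, which satisfies (1) when $W_l$ is non-expansive (Lemma 1). It is defined for every square-integrable input. For isometric weights,
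$$R_{l+1}=R_l-\|m_l\|^2,\tag{2}$$
so $R_{l+1}$ is the variance of layer $l$. We denote by $R_L^*(X)$ the supremum of $R_L$ over all finite widths and all isometric weights, with input $X^{(0)}=X$.

### 3.3 Main Result

**Theorem 1.** *Under Assumptions 1 and 2, any dynamics satisfying (1) has $R_L\le2\mathcal E(X^{(0)})/\log L$ for all $L\ge2$.*

The proof is in Appendix A. For the converse, the data $X$ and its dimension may depend on $L$.

**Assumption 3.** We have $\mathbb EX=0$ and $\|X\|_2=1$. There is a random unit vector $U$ such that, with $U'$ an independent copy and $\rho:=\langle U,U'\rangle$,
$$\|X-U\|_2^2+\mathbb E\rho^2=o(1/\log L),\qquad \mathbb P(|\rho|>\eta)=o(1/L)\ \text{ for each fixed }\eta>0.$$

**Theorem 2.** *Under Assumption 3, $\liminf_{L\to\infty}R_L^*(X)\log L\ge2$. Real weights suffice.*

The network has three stages.

1. Wide Gaussian layers turn the linear kernel into a mixture of symmetrized Gaussian kernels $e^{-s(1-z)}+e^{-s(1+z)}$, where $z$ is the inner product of two inputs. The scale $s$ is spread over a wide range.
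2. Further layers split each scale into a small scale and one close to $\frac12\log L$, preserving the mean of $s$. A single modulus creates unwanted harmonics. We cancel them by taking many small steps with an auxiliary component, which is restored after each step.
3. The component at scale $\frac12\log L$ is written with positive features. These are concentrated on events of probability below $1/L$, and survive $L$ layers with identity weights.

Appendix B gives the proof. The two theorems match for our examples (Appendix C).

**Corollary 1.** *Let $X$ be Gaussian with covariance $\Sigma\neq0$, or uniform on $\{\pm1\}^N$, in which case $\Sigma=I_N$. Then $R_L^*(X)\le2\operatorname{tr}\Sigma/\log L$ for all $L\ge2$. Put $r:=\operatorname{tr}\Sigma/\|\Sigma\|_{\rm op}$. If $L\to\infty$ and $r/\log L\to\infty$, then*
$$R_L^*(X)=(2+o(1))\frac{\operatorname{tr}\Sigma}{\log L}.$$

Thus depth $\lceil e^{2/\varepsilon}\rceil$ extracts all but a fraction $\varepsilon$ of the variance in every dimension, and the constant $2$ in the exponent cannot be lowered. For isotropic data, the formula covers every growing depth that is subexponential in the dimension.

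## 4 Application to Graph Scattering

Consider a connected weighted undirected graph on $N$ nodes, with combinatorial Laplacian $\Delta$. Let $(\psi_j)$ be finitely many spectral filters with $\psi_j(0)=0$ and $\sum_j|\psi_j|^2\le1$. They may change from layer to layer. For a signal $f\in\mathbb R^N$, put $f_\emptyset:=f$ and $f_{(p,j)}:=|\psi_j(\Delta)f_p|$. The residual energy is $E_L(f):=\sum_p\|f_p\|^2$, summed over paths $p$ of length $L$.

Let $\alpha$ be the log-Sobolev constant of the graph, normalized as the largest number such that $\alpha\operatorname{Ent}(f^2)\le2f^\top\Delta f/N$ for all $f$, under the uniform measure on nodes.

**Theorem 3.** *Let $L\ge2$.*

*(a) Suppose a group of automorphisms acts transitively on the nodes, and $f$ is a Gaussian signal whose law is invariant under it. Then $\mathbb EE_L(f)\le2\,\mathbb E\|f\|^2/\log L$.*

*(b) On any graph, every signal satisfies $E_L(f)\le2f^\top\Delta f/(\alpha\log L)$. The constant $2$ is optimal, already on hypercubes with a single filter.*

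The proof is in Appendix D. Part (a) covers white noise on every Cayley graph, and depends on neither the graph nor the filters. Part (b) is independent of the size on families where $\alpha$ stays bounded below, such as hypercubes, where $\alpha=2$.

## 5 Asymptotic Behavior of the Empirical Estimator

Fix an infinite sequence $W=(W_l)$ of isometric weights, and draw $n$ independent samples of $X$. Mallat & Waldspurger (2013) estimate $m_l$ by the output $\hat m_l$ of the same network run on the empirical distribution. They prove $\mathbb E\|\hat m_l-m_l\|^2\le(l+1)^2\|X\|_2^2/n$ for each layer. This does not control the error of the whole representation,
$$\operatorname{Err}_n(W):=\sum_{l\ge0}\mathbb E\|\hat m_l-m_l\|^2 .$$

**Theorem 4.** *For any $X$ with covariance $\Sigma$, we have $\sum_{l<L}\mathbb E\|\hat m_l-m_l\|^2\le4L\operatorname{tr}\Sigma/n$. For $X$ as in Corollary 1, if $n\to\infty$ and $r/\log n\to\infty$, then*
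$$\sup_W\operatorname{Err}_n(W)=(4+o(1))\frac{\operatorname{tr}\Sigma}{\log n}.$$
*The upper bound in this formula holds without the condition on $r$.*

The proof is in Appendix E. The estimator is therefore consistent uniformly over dimensions and weights. In the worst case, however, relative error $\varepsilon$ requires $e^{(4+o(1))/\varepsilon}$ samples.

## 6 Discussion

**A Baseline for Unsupervised Learning.** Optimal weights make the decay logarithmic even on pure noise. Slow decay in a trained network is therefore not by itself evidence of structure in the data. A population residual above $2\operatorname{tr}\Sigma/\log L$, on the other hand, rules out Gaussian data. Among distributions satisfying Assumption 3, Gaussians asymptotically minimize $R_L^*$.

**Other Activation Functions.** The proof of Theorem 1 uses only that the activation is non-negative and increases neither the norm nor $\mathcal E$. In our two examples it therefore also covers ReLU networks with centering and real non-expansive weights. Theorem 2 is specific to the modulus.

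**Limitations.** The widths in Theorem 2 are finite, but we bound neither them nor the $o(1)$ term. We do not show that greedy layer-wise training finds these weights. The construction mixes channels, so it does not show that Theorem 3(a) is tight. We also do not determine $R_L^*$ when $\log L$ is comparable to $r$ or larger.

## 7 Conclusion

We determined how slowly a learned scattering network can release the energy of high-dimensional Gaussian or Boolean data. A log-Sobolev inequality gives the bound $2/\log L$, and a construction with Gaussian kernels attains it. The same analysis gives size-independent decay rates for graph scattering and the worst-case sample complexity of the empirical estimator.

## A Proof of Theorem 1

We use two lemmas. The second is a standard entropy estimate.

**Lemma 1.** *If $W$ is non-expansive, then $X\mapsto W(X-\mathbb EX)$ satisfies (1). Under Assumption 1 and (1), $\mathcal E(X^{(l)})\le\mathcal E(X^{(0)})$ for all $l$.*

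**Lemma 2.** *Let $X\ge0$ be a random vector with $R:=\|X\|_2^2>0$. Then $\sum_c\operatorname{Ent}(X_c^2)\ge R\log(R/\|\mathbb EX\|^2)$.*

*Proof of Lemma 1.* The first inequality in (1) is immediate. Let $G\succeq0$ be the Gram matrix of the coordinates of $X$ with respect to $\mathcal E$. Centering does not change $G$, and $\operatorname{Re}(W^*W)\preceq I$. Hence
$$\mathcal E(W(X-\mathbb EX))=\operatorname{tr}(\operatorname{Re}(W^*W)G)\le\operatorname{tr}G=\mathcal E(X).$$
The last claim follows by induction from $\mathcal E(|A_lX|)\le\mathcal E(A_lX)\le\mathcal E(X)$. ∎

*Proof of Lemma 2.* Discard the coordinates that vanish almost surely. Put $r_c=\mathbb EX_c^2$, and let $Q_c$ have density $X_c^2/r_c$. Jensen's inequality gives
$$\operatorname{Ent}(X_c^2)=-2r_c\,\mathbb E_{Q_c}\log\frac{\sqrt{r_c}}{X_c}\ge r_c\log\frac{r_c}{(\mathbb EX_c)^2}.$$
Sum over $c$ and apply the log-sum inequality. ∎

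*Proof of Theorem 1.* By (1), $R_{l+1}\le R_l-\|m_l\|^2$. We may assume $R_L>0$. For $1\le l\le L$, put $u_l:=2\mathcal E(X^{(0)})/R_l$.

Since $X^{(l)}\ge0$, the two lemmas and Assumption 2 give $\|m_l\|^2\ge R_le^{-u_l}$. Thus $R_{l+1}\le R_l(1-e^{-u_l})$. For $l<L$ this implies $u_l>0$ and $u_{l+1}\ge u_l+u_l/(e^{u_l}-1)$. Using $e^x\ge1+x$,
$$e^{u_{l+1}}\ge e^{u_l}+\frac{u_l}{1-e^{-u_l}}\ge e^{u_l}+1.$$
As $e^{u_1}\ge1$, we obtain $u_L\ge\log L$. ∎

## B Proof of Theorem 2

### B.1 The Value of a Feature Map

Fix $L\ge1$. For a square-integrable random vector $Y$ in a finite-dimensional real Euclidean space, let $\Phi(Y)$ be the supremum of $\sqrt{R_L}$ over real isometric weights, with input $Y$. Then $R_L^*(X)\ge\Phi(X)^2$.

Below, Hilbert spaces are real and separable, and $\Theta$ is a standard Borel space with a finite measure.

**Lemma 3.** *$\Phi$ extends to square-integrable random vectors in Hilbert spaces, with the following properties.*

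*(a) $|\Phi(Y)-\Phi(Y')|\le\|Y-Y'\|_2$.*

*(b) $\Phi(cTY+y)=c\,\Phi(Y)$ for $c\ge0$, a linear isometry $T$ and a constant vector $y$.*

*(c) If $Y$ takes values in $L^2(\Theta)$, then $\Phi(Y)\ge\Phi(|Y|)-\|\mathbb EY\|$.*

*(d) If $Y$ and $G\ge0$ take values in $L^2(\Theta)$, then*
$$\Phi(Y)\|G\|_2\ge\mathbb E\langle Y,G\rangle-\sqrt L\,\|\mathbb EG\|\,\|Y\|_2.\tag{3}$$

*Proof.* We start in finite dimension. Centering, isometries and the modulus are 1-Lipschitz for $\|\cdot\|_2$, which gives (a).

In (b), scaling and translation are clear, and $\Phi(TY)\le\Phi(Y)$ because $W_1T$ is an isometry. Conversely, given a network for $Y$, send the orthogonal complement of the range of $T$ to new channels, which stay zero. This gives a network for $TY$ with the same $R_L$.

Therefore $\Phi$ is well defined for random vectors with values in a finite-dimensional subspace of a Hilbert space. It extends by continuity, and (a) and (b) persist.

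For (c) and (d), replace $Y$ and $G$ by their conditional expectations on increasing finite partitions of $\Theta$ that generate its $\sigma$-algebra. These converge in $\|\cdot\|_2$ and preserve $G\ge0$. The functions measurable for a finite partition are identified with $\mathbb R^C$ by an isometry that commutes with the modulus. It thus suffices to work in $\mathbb R^C$.

For (c), put an identity layer in front of any network of depth $L$. Since residual energies do not increase with depth, $\Phi(Y)\ge\Phi(|Y-\mathbb EY|)$. Now apply (a).

For (d), take all weights equal to the identity. Since $G\ge0$,
$$\mathbb E\langle Y^{(l+1)},G\rangle\ge\mathbb E\langle Y^{(l)},G\rangle-\langle m_l,\mathbb EG\rangle.$$
By (2), $\sum_{l<L}\|m_l\|\le\sqrt L\|Y\|_2$. Sum over $l<L$ and use $\mathbb E\langle Y^{(L)},G\rangle\le\sqrt{R_L}\|G\|_2$. ∎

Let $K(z)=\sum_kc_kz^k$ have non-negative summable coefficients. A map $Y$ from the unit sphere to a Hilbert space *has kernel $K$* if $\langle Y(u),Y(u')\rangle=K(\langle u,u'\rangle)$. One such map is $u\mapsto(\sqrt{c_k}\,u^{\otimes k})_{k\ge0}$. Any two differ by an isometry of their closed spans, so $\Phi[K]:=\Phi(Y(U))$ is well defined. Also $\|\mathbb EY(U)\|^2=\mathbb EK(\rho)$.

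Write $\|\cdot\|_1$ for the $\ell^1$ norm of the coefficients. Applying Lemma 3 to the explicit map gives, for $c,c'\ge0$,
$$\Phi[cK+c']=\sqrt c\,\Phi[K],\qquad|\Phi[K]-\Phi[K']|\le\|K-K'\|_1^{1/2}.\tag{4}$$

### B.2 The Three Stages

For standard Gaussians $Z,Z'$ with correlation $z$,
$$\mathbb E|Z||Z'|=\kappa(z):=\tfrac2\pi\big(\sqrt{1-z^2}+z\arcsin z\big).$$
Put $\beta:=(1-2/\pi)^{-1}$ and $g:=\beta(\kappa-2/\pi)$. We have $\kappa'(z)=\frac2\pi\arcsin z$. Hence $g$ is the generating function of a probability law $(p_k)$ with support $\{2,4,6,\dots\}$, mean $\beta$, and $p_k=O(k^{-5/2})$. Let $g_t$ be the $t$-fold iterate of $g$, with $g_0(z)=z$.

For $b>0$ and a finite measure $\nu$ on $(0,\infty)$, define the even kernel
$$K_{b,\nu}(z):=\int\big(e^{-bv(1-z)}+e^{-bv(1+z)}\big)\,\nu(dv).$$
The next two lemmas describe the first stage.

**Lemma 4.** *For every $t\ge0$, $\ \Phi(X)\ge\beta^{-t/2}\Phi[g_t]-2\|X-U\|_2-2(\mathbb E\rho^2)^{1/2}$.*

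**Lemma 5.** *There is a probability measure $\nu_0$ on $(0,\infty)$ with mean $1$ such that $\|g_t-K_{\beta^t,\nu_0}\|_1\to0$ as $t\to\infty$.*

For the other two stages, let $L\to\infty$ along a sequence, and let $b=b_L$ satisfy
$$\frac{\log L}{2b}\to a_*\in(0,\infty).\tag{5}$$
Put $\Psi(\nu):=\liminf\Phi[K_{b,\nu}]$ along this sequence. The measures to which we apply $\Psi$ never depend on $L$. By (4), $\Psi$ is continuous in total variation.

Fix $\varepsilon\in(0,1)$. For a measure $\omega$ and $k\in\mathbb Z$, let $\omega^{(k)}$ be the image of $\omega$ under $v\mapsto(\varepsilon+(1-\varepsilon)k^2)v$. In particular, $\omega^{(\pm1)}=\omega$.

**Lemma 6.** *For finite measures $\nu,\omega$ on $(0,\infty)$ and every integer $n\ge1$,*
$$\Psi(\nu+\omega)\ge\Psi\big(\nu+(1-n^{-2})\,\omega^{(0)}+n^{-2}\omega^{(n)}\big).$$

**Lemma 7.** *For every finite measure $\nu$ on $(0,\infty)$ and every $a>a_*$, $\ \Psi(\nu)^2\ge\nu([a,\infty))$.*

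*Proof of Lemma 4.* Let $Y$ have kernel $g_t$ and values in $\ell^2$. Let $(\xi_j)$ be independent standard Gaussians on a probability space $\Theta$. The map $u\mapsto\sum_j\xi_jY_j(u)\in L^2(\Theta)$ also has kernel $g_t$. Since $g_t(1)=1$, its modulus has kernel $\kappa\circ g_t=2/\pi+g_{t+1}/\beta$. By Lemma 3(c) and (4),
$$\Phi[g_t]\ge\beta^{-1/2}\Phi[g_{t+1}]-(\mathbb Eg_t(\rho))^{1/2}.$$
For $t=0$, we have $\mathbb E\rho=\|\mathbb EU\|^2\le\|X-U\|_2^2$. For $t\ge1$, we have $g_t(\rho)\le\rho^2$. Iterate, and use $\sum_{t\ge1}\beta^{-t/2}<2$ and $\Phi(X)\ge\Phi[g_0]-\|X-U\|_2$. ∎

*Proof of Lemma 5.* The series $g_t$ is the generating function of generation $Z_t$ of a Galton–Watson process with one ancestor and offspring law $(p_k)$. This law has $p_0=0$, lattice span $2$, and $\sum_kp_kk\log k<\infty$. We use two classical theorems.

- By Kesten & Stigum (1966), $Z_t/\beta^t$ converges almost surely to a positive random variable with mean $1$. Let $\nu_0$ be its law.
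- By the local limit theorem of Dubuc & Seneta (1976), $\nu_0$ has a continuous density $\varphi$ on $(0,\infty)$, and $\beta^t\,\mathbb P(Z_t=k_t)\to2\varphi(x)$ whenever the $k_t$ are even and $k_t/\beta^t\to x>0$.

Write $b=\beta^t$. Let $c_k$ and $c'_k$ be the coefficients of $g_t$ and $K_{b,\nu_0}$. Both vanish for odd $k$. For even $k$,
$$b\,c'_k=2b\int_0^\infty e^{-bv}\frac{(bv)^k}{k!}\varphi(v)\,dv=2\,\mathbb E\varphi(\Gamma_{k+1}/b),$$
where $\Gamma_{k+1}$ has the Gamma law with shape $k+1$ and scale $1$.

For $x>0$, take $k(x)=2\lfloor bx/2\rfloor$. Then $\Gamma_{k(x)+1}/b\to x$ in probability, so $\liminf b\,c'_{k(x)}\ge2\varphi(x)$. Fatou's lemma yields
$$\liminf_t\sum_k\min(c_k,c'_k)=\liminf_t\int_0^\infty\frac b2\min(c_{k(x)},c'_{k(x)})\,dx\ge1.$$
Since $\sum_kc_k=1$ and $\sum_kc'_k=1+\int e^{-2bv}\nu_0(dv)\to1$, the claim follows. ∎

For the remaining lemmas, let $\gamma$ be the standard Gaussian measure on the input space, and define the positive features
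$$P_s(u,w):=\exp(\sqrt s\,\langle w,u\rangle-s).$$
Let $h$ be a bounded real $2\pi$-periodic function with Fourier coefficients $\hat h(k)$. For unit vectors $u,u'$ with $z=\langle u,u'\rangle$, Gaussian integration and Parseval's identity give
$$\int P_s(u,w)P_s(u',w)\,\gamma(dw)=e^{-s(1-z)},\tag{6}$$
$$\iint h(\sqrt s\langle w,u\rangle+\theta)\,h(\sqrt s\langle w,u'\rangle+\theta)\,\frac{d\theta}{2\pi}\gamma(dw)=\sum_{k\in\mathbb Z}|\hat h(k)|^2e^{-sk^2(1-z)}.\tag{7}$$

*Proof of Lemma 6.* For a non-negative $q\in\ell^1(\mathbb Z)$, write $\omega[q]:=\sum_kq_k\omega^{(k)}$.

*Step 1: one layer.* Let $(h_\tau)_{\tau\in[-\pi,\pi]}$ be a bounded, jointly measurable family of real $2\pi$-periodic functions. Let $\lambda$ be a finite measure on $[-\pi,\pi]$, and put
$$c^-_k:=\int|\widehat{h_\tau}(k)|^2\lambda(d\tau),\qquad c^+_k:=\int\big|\widehat{|h_\tau|}(k)\big|^2\lambda(d\tau).$$
We claim that, for every finite measure $\nu'$ on $(0,\infty)$,
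$$\Psi(\nu'+\omega[c^-])\ge\Psi(\nu'+\omega[c^+]).\tag{8}$$

Let $\Theta$ be a disjoint union of two parts. The first has coordinates $(v,w)$ and measure $\nu'\otimes\gamma$, and there we set $F(u):=P_{bv}(u,w)$. The second has coordinates $(v,\tau,w,w',\theta)$ and measure $\omega\otimes\lambda\otimes\gamma\otimes\gamma\otimes\frac{d\theta}{2\pi}$, and there we set
$$F(u):=P_{\varepsilon bv}(u,w)\;h_\tau\big(\sqrt{(1-\varepsilon)bv}\,\langle w',u\rangle+\theta\big).$$
Put $\nu^\pm:=\nu'+\omega[c^\pm]$. By (6) and (7), $F$ has kernel $\int e^{-bv(1-z)}\nu^-(dv)$, and $|F|$ has kernel $\int e^{-bv(1-z)}\nu^+(dv)$. Hence
$$Y(u):=\frac{F(u)+F(-u)}{\sqrt2},\qquad Y'(u):=\frac{|F(u)|+|F(-u)|}{\sqrt2}$$
have kernels $K_{b,\nu^-}$ and $K_{b,\nu^+}$.

The inequality $(|x|+|y|-|x+y|)^2\le4|xy|$ gives, uniformly in $u$,
$$\big\|Y'(u)-|Y(u)|\big\|^2\le2\int e^{-2bv}\nu^+(dv)\to0.$$
Since $K_{b,\nu^-}$ is even with non-negative coefficients,
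$$\|\mathbb EY(U)\|^2\le K_{b,\nu^-}(0)+K_{b,\nu^-}(1)\,\mathbb E\rho^2\to0.$$
Lemma 3(a) and (c) now give (8).

*Step 2: choice of waveforms.* Let $\mathbf 1_k$ denote the indicator sequence of $k$. Put
$$q^{\rm in}:=\tfrac12(\mathbf 1_1+\mathbf 1_{-1}),\qquad q^{\rm out}:=(1-n^{-2})\mathbf 1_0+\tfrac1{2n^2}(\mathbf 1_n+\mathbf 1_{-n}),\qquad d:=q^{\rm out}-q^{\rm in}.$$
The lemma asserts that $\Psi(\nu+\omega[q^{\rm in}])\ge\Psi(\nu+\omega[q^{\rm out}])$. The $d_k$ are the Fourier coefficients of
$$D(\tau):=(1-\cos\tau)-n^{-2}(1-\cos n\tau).$$
Because $|\sin nx|\le n|\sin x|$, we have $0\le D(\tau)\le\tau^2/2$.

For $\delta\in(0,1)$, let $\chi$ be the periodic extension of $\frac\pi\delta\mathbf 1_{[-\delta,\delta]}$. Its Fourier coefficients are real, $\sum_k\hat\chi(k)^2=\pi/\delta$, and $\hat\chi(k)\to1$ for each $k$ as $\delta\to0$. In Step 1, choose
$$h_\tau:=\tfrac12\big(\chi-\chi(\cdot-\tau)\big),\qquad\lambda(d\tau):=\mathbf 1_{\{|\tau|\ge2\delta\}}D(\tau)\frac{d\tau}{2\pi}.$$
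For $2\delta\le|\tau|\le\pi$ the two bumps have disjoint interiors, so $|h_\tau|=\frac12(\chi+\chi(\cdot-\tau))$ almost everywhere. Therefore
$$c^\pm_k=\tfrac12\hat\chi(k)^2\int(1\pm\cos k\tau)\,\lambda(d\tau),$$
$$c_k^+-c_k^-=\hat\chi(k)^2\Big(d_k-\int_{|\tau|<2\delta}D(\tau)\cos(k\tau)\frac{d\tau}{2\pi}\Big).$$
The last integral is at most $\delta^3$ in absolute value, and $d$ has finite support. So $e:=c^+-c^--d$ satisfies
$$\|e\|_1\le\sum_k|d_k|\,|1-\hat\chi(k)^2|+\pi\delta^2\to0\quad\text{as }\delta\to0.$$

*Step 3: many small steps.* For an integer $J\ge1$ and $0\le j\le J$, let
$$q^j:=\Big(1-\frac jJ\Big)q^{\rm in}+\frac jJq^{\rm out}+\Big(|e|+\frac jJe\Big)+\frac{c^-}J.$$
Then $q^j-c^-/J\ge0$, and $q^{j+1}=(q^j-c^-/J)+c^+/J$. Apply (8) with $\lambda/J$ in place of $\lambda$ and with $\nu'=\nu+\omega[q^j-c^-/J]$, for $j=0,\dots,J-1$. This gives
$$\Psi(\nu+\omega[q^0])\ge\Psi(\nu+\omega[q^J]).$$
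Let $J\to\infty$ and then $\delta\to0$. We get $q^0\to q^{\rm in}$ and $q^J\to q^{\rm out}$ in $\ell^1$, and continuity of $\Psi$ completes the proof. ∎

*Proof of Lemma 7.* We may assume $\nu([a,\infty))>0$. On the space of $(v,w)$ with measure $\nu\otimes\gamma$, let
$$Y(u):=\frac{P_{bv}(u,w)+P_{bv}(-u,w)}{\sqrt2}.$$
It has kernel $K_{b,\nu}$, so its norm is bounded uniformly in $L$. Choose $a'\in(a_*,a)$, put $y:=2\sqrt{a'b}$, and define
$$G(u):=Y(u)\,\mathbf 1\{v\ge a,\ |\langle w,u\rangle|\ge y\}.$$
By rotation invariance, $S:=\|G(u)\|$ does not depend on $u$. Moreover $\langle Y(u),G(u)\rangle=S^2$.

Under the probability measure $P_s(u,w)^2\gamma(dw)$, the variable $\langle w,u\rangle$ has law $\mathcal N(2\sqrt s,1)$. Dropping the non-negative cross term in $Y(u)^2$, we obtain, for a standard Gaussian $Z$,
$$S^2\ge\nu([a,\infty))\,\mathbb P(Z+2\sqrt{ab}\ge y)\to\nu([a,\infty)).$$

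Next we bound $\|\mathbb EG(U)\|$. Gaussian hypercontractivity (Nelson, 1973) states that, if standard Gaussians $Z,Z'$ have correlation at most $\eta<1$ in absolute value, then
$$\mathbb E|f(Z)f(Z')|\le\big(\mathbb E|f(Z)|^{1+\eta}\big)^{2/(1+\eta)}.$$
If $f$ vanishes on $(-y,y)$, Hölder's inequality bounds the right side by $p^{(1-\eta)/(1+\eta)}\,\mathbb Ef(Z)^2$. Here, by (5),
$$p:=\mathbb P(|Z|\ge y)\le2e^{-2a'b}=L^{-a'/a_*+o(1)}.$$
For each $v$, $G(u)$ is such a function of $\langle w,u\rangle$. Integrate over $v$ when $|\rho|\le\eta$, and use Cauchy–Schwarz otherwise. This gives
$$\|\mathbb EG(U)\|^2=\mathbb E\langle G(U),G(U')\rangle\le S^2\Big(p^{\frac{1-\eta}{1+\eta}}+\mathbb P(|\rho|>\eta)\Big).$$
For a small fixed $\eta$, the right side is $S^2\cdot o(1/L)$ by Assumption 3. Dividing (3) by $S$ gives $\Phi[K_{b,\nu}]\ge S-o(1)$. ∎

*Proof of Theorem 2.* Pass to a sequence of $L$ along which $\Phi(X)^2\log L$ tends to its limit inferior $\ell\in[0,\infty]$. Fix $\varepsilon\in(0,1)$ and $a_0>0$.

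For large $L$, let $t$ be the largest integer with $b:=\beta^t\le\log L/(2a_0)$. Then $t\to\infty$ and $\log L/(2b)\in[a_0,\beta a_0)$. Along a further subsequence, (5) holds with some $a_*\ge a_0$. Lemmas 4 and 5, together with (4) and Assumption 3, give
$$\ell\ge2a_*\Psi(\nu_0)^2.$$

Put $a:=(1+\varepsilon)a_*$ and $n(v):=\big\lceil\sqrt{a/((1-\varepsilon)v)}\big\rceil$. Let $\omega_n$ be the restriction of $\nu_0$ to $\{v:n(v)=n\}$. Then $\omega_n^{(n)}$ is carried by $[a,\infty)$. Apply Lemma 6 successively to $\omega_1,\dots,\omega_M$, then apply Lemma 7, and let $M\to\infty$. We obtain $\Psi(\nu_0)^2\ge\int n(v)^{-2}\nu_0(dv)$.

Since $\lceil x\rceil\le x+1$ and $a\ge a_0$,
$$\ell\ge\frac2{1+\varepsilon}\int\Big(\frac1{\sqrt{(1-\varepsilon)v}}+\frac1{\sqrt{a_0}}\Big)^{-2}\nu_0(dv).$$
As $a_0\to\infty$, the integral increases to $1-\varepsilon$, because $\nu_0$ has mean $1$. Letting $\varepsilon\to0$ gives $\ell\ge2$. ∎

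## C Proof of Corollary 1

By translating and scaling, assume $\mathbb EX=0$ and $\operatorname{tr}\Sigma=1$. Write $X=\Sigma^{1/2}Z$ with $Z$ standard Gaussian, or $X=x/\sqrt N$ with $x\in\{\pm1\}^N$. In both cases $\mathcal E(X)=1$, so Theorem 1 gives the upper bound. It remains to check Assumption 3 with $U=X/\|X\|$.

On the cube, $U=X$, $r=N$ and $\mathbb E\rho^2=1/N$. Hoeffding's inequality gives $\mathbb P(|\rho|>\eta)\le2e^{-\eta^2N/2}$.

In the Gaussian case, $\|\Sigma\|_{\rm op}=1/r$, and
$$\|X-U\|_2^2=\mathbb E(\|X\|-1)^2\le\mathbb E(\|X\|^2-1)^2=2\operatorname{tr}\Sigma^2\le2/r.$$
For a unit vector $u$, the variance of $\langle u,X\rangle$ is at most $1/r$. Conditioning on $U'=u$ gives $\mathbb E\rho^2\le(1+\sqrt2)^2/r$.

The norm $\|X\|$ is an $r^{-1/2}$-Lipschitz function of $Z$, with mean at least $3/4$ when $r\ge32$. Gaussian concentration then yields
$$\mathbb P(|\rho|>\eta)\le\mathbb P(\|X\|<\tfrac12)+\sup_u\mathbb P(|\langle u,X\rangle|>\tfrac\eta2)\le e^{-r/32}+2e^{-\eta^2r/8}.$$
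In both cases Assumption 3 follows from $r/\log L\to\infty$. ∎

## D Proof of Theorem 3

*(a)* The filters and the modulus commute with automorphisms. Hence every $f_p$ has an invariant law, and $\mathbb Ef_p$ is constant over the nodes. Since $\psi_j(0)=0$, we have $\psi_j(\Delta)f_p=\psi_j(\Delta)(f_p-\mathbb Ef_p)$.

The recursion is therefore an expected scattering of the Gaussian vector $f$, whose coordinates are indexed by paths and nodes. Its weights are the stacked filters, which are non-expansive. Apply Theorem 1 with $\mathcal E(X^{(0)})=\operatorname{tr}\operatorname{Cov}(f)\le\mathbb E\|f\|^2$.

*(b)* Take the nodes with the uniform measure as the probability space, and set $\mathcal E(f):=f^\top\Delta f/(\alpha N)$. Assumption 1 holds edge by edge, and Assumption 2 is the definition of $\alpha$. Let $A_l$ apply all filters to each channel. Diagonalizing $\Delta$ gives (1). Since $E_L(f)=NR_L$, Theorem 1 gives the bound.

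For optimality, take the hypercube $\{\pm1\}^d$ with $d/\log L\to\infty$. Then $\mathcal E$ is the form of Section 3.2. Use the single filter that vanishes at $0$ and equals $1$ elsewhere, so that each layer is $f\mapsto|f-\mathbb Ef|$. Fix $\varepsilon>0$, and choose $\theta>0$ and $f$ by
$$d\theta^2=\tfrac12(1+\varepsilon)^2\log L,\qquad f(x):=\prod_{i=1}^d\frac{1+\theta x_i}{\sqrt{1+\theta^2}}.$$
For large $L$ we have $f\ge0$, $\mathbb Ef^2=1$ and $\mathcal E(f)\le d\theta^2$.

Let $T:=\sum_ix_i/\sqrt d$ and $G:=f\,\mathbf 1\{T\ge\sqrt{2(1+\varepsilon)\log L}\}$. Under the density $f^2$, the variable $T$ has mean $(1+\varepsilon+o(1))\sqrt{2\log L}$ and variance at most $1$. Thus $\mathbb E[fG]=\mathbb EG^2\to1$. Cauchy–Schwarz and Hoeffding's inequality give $(\mathbb EG)^2\le L^{-1-\varepsilon}$.

The proof of Lemma 3(d) uses exactly this network, so it gives $R_L\to1$. Since $2\mathcal E(f)/\log L\le(1+\varepsilon)^2$ and $\varepsilon$ is arbitrary, the constant $2$ cannot be reduced. ∎

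## E Proof of Theorem 4

Assume $\mathbb EX=0$ and $\operatorname{tr}\Sigma=1$. Let $X_i^{(l)}$ and $\hat X_i^{(l)}$ be the features of sample $i$ computed with the population means and the empirical means, respectively. Define
$$d_l:=\frac1n\sum_i\|\hat X_i^{(l)}-X_i^{(l)}\|^2,\qquad v_l:=\frac1n\sum_i(\hat X_i^{(l)}-X_i^{(l)}),\qquad e_l:=\frac1n\sum_iX_i^{(l)}-m_l.$$
Then $\hat m_l-m_l=v_l+e_l$. By independence, $\mathbb E\|e_l\|^2=R_{l+1}/n\le1/n$. Since the layers are non-expansive,
$$d_{l+1}\le\frac1n\sum_i\|\hat X_i^{(l)}-X_i^{(l)}-v_l-e_l\|^2=d_l-\|v_l\|^2+\|e_l\|^2.$$
As $d_0=0$, summation gives $\mathbb Ed_L+\sum_{l<L}\mathbb E\|v_l\|^2\le L/n$. The first claim follows from $\|v_l+e_l\|^2\le2\|v_l\|^2+2\|e_l\|^2$.

Let $\hat R_l$ be the empirical residual energy. The same estimate and the triangle inequality give
$$\big|(\mathbb E\hat R_L)^{1/2}-R_L^{1/2}\big|\le\sqrt{L/n}.\tag{9}$$

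*Upper bound.* Put $L_1:=\lfloor n/\log^2n\rfloor$. The layers $l<L_1$ contribute at most $4/\log^2n$. For $l\ge L_1\ge1$, both $m_l$ and $\hat m_l$ are non-negative, so $\|\hat m_l-m_l\|^2\le\|\hat m_l\|^2+\|m_l\|^2$. By (2), these layers contribute at most $\mathbb E\hat R_{L_1}+R_{L_1}$. This is at most $(4+o(1))/\log n$ by (9) and Corollary 1.

*Lower bound.* Put $L_2:=\lceil n\log n\rceil+1$. By Corollary 1, choose weights with $R_{L_2}=(2+o(1))/\log n$, and continue them with identity weights. Monotonicity and the upper bound in Corollary 1 give $R_{L_1}=(2+o(1))/\log n$. By (9), the same holds for $\mathbb E\hat R_{L_1}$.

For $l\ge1$, non-negativity gives $\|\hat m_l\|^2\ge\hat R_l/n$, as observed by Mallat & Waldspurger (2013). Hence $\mathbb E\hat R_{L_2}\le(1-1/n)^{L_2-1}\le1/n$. By (2) and $R_l\to0$, the output energies are as follows.

| Layers | $\sum_l\lVert m_l\rVert^2$ | $\sum_l\mathbb E\lVert\hat m_l\rVert^2$ |
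|---|---|---|
| $L_1\le l<L_2$ | $o(1/\log n)$ | $(2+o(1))/\log n$ |
| $l\ge L_2$ | $(2+o(1))/\log n$ | at most $1/n$ |

By the triangle inequality, each of the two ranges contributes at least $(2-o(1))/\log n$ to $\operatorname{Err}_n(W)$. Adding them proves the lower bound. ∎
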